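# Beyond the Marshall lemma: least squares estimation of a completely monotone distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the least squares projection of the empirical pmf onto the cone of completely monotone sequences satisfies no Marshall inequality, whatever the constant. Its cumulative distribution nevertheless obeys a Dvoretzky-Kiefer-Wolfowitz inequality with absolute constants, for every sample size and every completely monotone pmf on $\mathbb N$. The same bound holds for the least squares estimator of a completely monotone density. In the discrete case, unless the truth is a point mass, the estimator is $\sqrt n$-equivalent to the empirical distribution function in supremum norm if and only if $\sum(1-\theta)$ diverges over the support of the mixing distribution.

**Keywords:** Blaschke product, completely monotone, Marshall lemma, mixture, nonparametric least squares, shape constraints

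## 1 Introduction

### 1.1 A brief overview

Let $\mathbb F_n$ be an empirical distribution function and $\hat F_n$ the cumulative distribution of a shape-constrained estimator. A Marshall inequality asserts that $\|\hat F_n-F\|_\infty\le c\|\mathbb F_n-F\|_\infty$ for all $F$ obeying the constraint. Together with the inequality of Dvoretzky et al. (1956), it gives $\hat F_n$ the rate $n^{-1/2}$ with no condition on smoothness, support or tails.

Marshall (1970) obtained $c=1$ for the Grenander estimator. Dümbgen et al. (2007) obtained $c=2$ for the least squares estimator (LSE) of a convex density. Balabdaoui and Durot (2015) proved the same bound for the LSE of a convex probability mass function (pmf), which settled its rate when the support is infinite. Marshall inequalities also underlie the results of Kiefer and Wolfowitz (1976) and Balabdaoui and Wellner (2007), by which $\hat F_n$ and $\mathbb F_n$ are asymptotically equivalent under strict curvature.

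Monotonicity and convexity are the cases $k=1,2$ of $k$-monotonicity, whose discrete LSE was studied by Giguelay (2017). The case $k=\infty$ is complete monotonicity. It describes the mixtures of geometric distributions on $\mathbb N$ and the mixtures of exponential distributions on $(0,\infty)$. Balabdaoui and de Fournas-Labrosse (2020) showed that the LSE of such a pmf converges at the rate $\sqrt n$ and described its limit. However, convergence in $\ell_2$ does not control the distribution function uniformly, or even the total mass.

Other parametric rates for mixtures of analytic kernels come with restrictions on the mixing distribution. Balabdaoui et al. (2025) obtain $\ell_p$ rates for weighted least squares and hybrid estimators, under assumptions that force exponential tails. Zhang and Volgushev (2026) treat the maximum likelihood estimator of Gaussian and Poisson mixtures when the true mixing distribution has finitely many atoms.

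### 1.2 Finite versus infinite order

The proofs for convex estimators take place between two consecutive knots. A completely monotone estimator is analytic, so this reduction is not available. In fact the conclusion is false: Theorem 2.5 shows that the completely monotone LSE admits no Marshall constant.

The statistical guarantee that Marshall's lemma is meant to provide still holds. Our main result, Theorem 3.4, gives an absolute constant $C$ such that, for every completely monotone pmf,
$$\mathbb P\big(\sqrt n\,\|\hat F_n-F\|_\infty>C+t\big)\le e^{-t^2/98},\qquad n\ge1,\ t\ge0 .$$
There is no logarithmic factor and no condition on the mixing distribution. The bound remains valid for an arbitrary pmf if $F$ is replaced by the cumulative distribution of its projection on the model. Corollary 3.5 carries the well-specified bound over to completely monotone densities. All our results concern least squares; maximum likelihood is not treated.

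For the discrete convex LSE, Balabdaoui and Durot (2015) conjectured that $\sqrt n(\hat F_n-\mathbb F_n)$ has a nondegenerate limit. Theorem 4.1 answers the corresponding question under complete monotonicity. The difference may or may not vanish in the limit, and a Müntz-Szász condition on the mixing distribution decides which.

The proof of the main result rests on the structure of the projections onto spans of geometric sequences. Their partial sums split into two terms. The first is bounded by a Besov norm of the noise. The second has rank one and is responsible for the failure of Marshall's inequality. Its square is a quadratic form whose diagonal lies in $[0,1]$, so it is small on average when the noise is independent.

Several tools are borrowed.

- The reduction of a constrained fit to linear projections is used for constrained splines by Lebair and Shen (2015).
- Counting zeros and then applying the Cauchy-Binet formula is classical in total positivity (Karlin, 1968).
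- The leave-one-out step is a variant of the degrees-of-freedom calculation of Meyer and Woodroofe (2000).
- The martingale in Lemma 3.1 is Lévy's, and the dyadic splitting after it is the Rademacher-Menshov device, as in Christ and Kiselev (2001).

## 2 Marshall-type inequalities

Sequences are real, indexed by $\mathbb N=\{0,1,\dots\}$, and extended by zero to the negative integers. We write $\langle\cdot,\cdot\rangle$ for the inner product of $\ell_2$, $\delta_y$ for the unit mass at $y$, and
$$\nabla q(x)=q(x+1)-q(x),\qquad F_q(x)=\sum_{y\le x}q(y),\qquad g_\theta(x)=\theta^x .$$
A sequence $q\in\ell_2$ is $k$-monotone if $(-1)^k\nabla^kq\ge0$, and completely monotone if this holds for all $k$. The completely monotone sequences in $\ell_2$ form a closed convex cone $\mathcal C$. By Hausdorff's theorem, they are the square summable sequences $\int g_\theta\,d\mu(\theta)$ with $\mu$ a finite measure on $[0,1)$.

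Let $\Pi$ be the projection onto $\mathcal C$ and $\bar p_n$ the empirical pmf of an $n$-sample. The LSE is $\hat p_n=\Pi\bar p_n$, and $\hat F_n=F_{\hat p_n}$. Its mass may exceed one. The version constrained to be a pmf is treated in Proposition 2.4.

We repeatedly use a standard fact. Along an increasing family of closed convex sets, the projections of a point converge in norm to its projection on the closure of the union. Along a decreasing family with nonempty intersection, they converge to its projection on the intersection.

We begin with linear projections. Let $\tau\subset(0,1)$ be finite, let $P=P_\tau$ be the orthogonal projection onto $S_\tau=\operatorname{span}\{g_\theta:\theta\in\tau\}$, and put $Q=I-P$. Define $\beta$ and $u=u_\tau$ by
$$B(z)=\prod_{\theta\in\tau}\frac{z-\theta}{1-\theta z}=\sum_{x\ge0}\beta(x)z^x,\qquad u=F_\beta .$$

Generating functions identify $\ell_2$ with the real-coefficient functions of the Hardy space $H^2$, and $\langle q,g_\theta\rangle$ is the generating function of $q$ at $\theta$. Hence $S_\tau^\perp$ corresponds to $BH^2$. Multiplication by $B$ is an isometry (see Duren, 1970, Chapter 2), so the shifts $\beta(\cdot-s)$, $s\ge0$, form an orthonormal basis of $S_\tau^\perp$. Consequently
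$$\rho(x,y):=(Q\mathbf 1_{[0,x]})(y)=\sum_{s\ge0}u(x-s)\beta(y-s),\qquad F_{Qq}(x)=\sum_y\rho(x,y)q(y).\tag{2.1}$$

Summing the identity $u(x)u(y)-u(x-1)u(y-1)=u(x)\beta(y)+\beta(x)u(y-1)$ along a diagonal gives
$$u(x)u(y)=\rho(x,y)+\rho(y-1,x).\tag{2.2}$$
The same orthonormal basis shows that
$$U(x):=\|Q\mathbf 1_{[0,x]}\|_2^2=\sum_{y\le x}u(y)^2,\qquad V(x):=\|P\delta_x\|_2^2=\sum_{y>x}\beta(y)^2.\tag{2.3}$$

**Lemma 2.1** *For every finite $\tau\subset(0,1)$ and $x\in\mathbb N$, we have $|u(x)|\le1$ and $U(x)V(x)\le1/4$.*

**Proof.** Let $m=|\tau|$. The case $m=0$ is trivial. Let $\phi$ be either $\mathbf 1_{[0,x]}$ or $\mathbf 1_{[0,x-1]}$. For $g\in S_\tau$ and $t>-1$, put $g^t=g+t\,g(x)\phi$. We first show that $g^t$ has fewer than $m$ zeros in $\mathbb N$ if $g\ne0$.

View $g$ as an exponential sum in a real variable. Both $g$ and $g'$ have at most $m-1$ real zeros. If $g(x)=0$, then $g^t=g$ and we are done. Otherwise we may assume $g(x)>0$, so that $g^t(x)>0$.

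Suppose that $g^t$ vanishes at $y_1<\dots<y_j<x$ and at $x<z_1<\dots<z_{m-j}$. Then $j\ge1$, because the $z_i$ are zeros of $g$. Set $z_{m-j+1}=\infty$, where $g$ also vanishes. All the values $g(y_i)$ equal $-tg(x)$. Rolle's theorem therefore gives $j-1$ zeros of $g'$ in $(y_1,y_j)$ and $m-j$ zeros beyond $z_1$. Moreover $g(x)>\max\{g(y_j),g(z_1)\}$, so $g'$ has one more zero in $(y_j,z_1)$. This makes $m$ zeros, a contradiction.

Let $e_1,\dots,e_m$ be an orthonormal basis of $S_\tau$. For distinct $y_1,\dots,y_m\in\mathbb N$, we have just shown that $\det(e_i^t(y_j))$ does not vanish for $t>-1$. Its sign therefore does not depend on $t$. By the Cauchy-Binet formula, the matrix $M=(\langle e_i^t,e_j^{t'}\rangle)$ has positive determinant for all $t,t'>-1$.

Put $a_i=e_i(x)$, $b_i=\langle e_i,\phi\rangle$ and $\gamma=a^\top b=(P\phi)(x)$. Then $|a|^2=V(x)$ and
$$M=(I+t\,ab^\top)(I+t'ba^\top)+tt'\|Q\phi\|_2^2\,aa^\top .$$
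Since $(I+t\,ab^\top)a=(1+t\gamma)a$, the formula for a rank-one update yields
$$0<\det M=(1+t\gamma)(1+t'\gamma)+tt'\|Q\phi\|_2^2\,V(x).$$
Let $t\downarrow-1$, divide by $t'$ and let $t'\to\infty$. We obtain
$$\|Q\phi\|_2^2\,V(x)\le\gamma(1-\gamma).$$

The choice $\phi=\mathbf 1_{[0,x]}$ gives $U(x)V(x)\le1/4$. For both choices of $\phi$, the inequality also forces $\gamma\ge0$. This means that $\rho(x,x)\le1$ and $\rho(x-1,x)\le0$, and (2.2) then gives $u(x)^2\le1$. $\square$

For $q\in\ell_1$ and an integer $h\ge1$, let $q_h(y)=F_q(y)-F_q(y-h)$, and define
$$N(q)=\sup_{h\ge1}\frac{\|q_h\|_2}{\sqrt h},\qquad L(q)=3N(q)+2\|F_q\|_\infty .$$
Thus $N(q)$ is a discrete $B^{1/2}_{2,\infty}$ seminorm of $F_q$. Young's inequality gives $N(q)\le\|q\|_1$, hence $L(q)\le5\|q\|_1$.

**Lemma 2.2** *For every finite $\tau\subset(0,1)$, $q\in\ell_1$ and $x\in\mathbb N$,*
$$\Big|F_{Qq}(x)-u(x)\sum_{y\le x}u(y)q(y)\Big|\le L(q).$$

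**Proof.** Write $U=U(x)$ and $V=V(x)$. The quantity to be bounded is $|\langle\kappa,q\rangle|$, where, by (2.2),
$$\kappa(y)=\rho(x,y)-u(x)u(y)\mathbf 1_{y\le x}=u(x)u(y)\mathbf 1_{y>x}-\rho(y-1,x).$$
The first expression, (2.3) and Lemma 2.1 give $\|\kappa\|_2\le2\sqrt U$. The second gives
$$\nabla\kappa(y)=(P\delta_x)(y)+u(x)\beta(y+1)\mathbf 1_{y\ge x}-(1-u(x)^2)\,\delta_x(y).$$
Each of the first two terms has $\ell_2$ norm at most $\sqrt V$.

We have $\langle\kappa,q_h\rangle=\sum_{j=0}^{h-1}\langle\kappa(\cdot+j),q\rangle$ and $\langle\kappa(\cdot+j)-\kappa,q\rangle=\langle\nabla\kappa,q_j\rangle$. Hence, for every $h\ge1$,
$$|\langle\kappa,q\rangle|=\frac1h\Big|\langle\kappa,q_h\rangle-\sum_{j=1}^{h-1}\langle\nabla\kappa,q_j\rangle\Big|\le2\Big(\sqrt{U/h}+\sqrt{V(h-1)}\Big)N(q)+2\|F_q\|_\infty .$$
Take $h=\lfloor2U\rfloor+1$. By Lemma 2.1, both square roots are at most $1/\sqrt2$. $\square$

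We now return to the cone. For $a,q\in\ell_2$, set
$$D_{a,q}=F_{\Pi(a+q)}-F_{\Pi a},\qquad R_{a,q}=F_q-D_{a,q}.$$
These functions are additive along a path:
$$D_{a,q+q'}=D_{a,q}+D_{a+q,q'},\qquad R_{a,q+q'}=R_{a,q}+R_{a+q,q'}.\tag{2.4}$$
When $q$ has finite support, define also
$$W(a,q)=\sum_yq(y)\big(R_{a,q}(y)+R_{a,q}(y-1)\big).$$

**Proposition 2.3** *Let $a\in\ell_2$ and $q\in\ell_1$. Then*
$$\|D_{a,q}\|_\infty\le7\|q\|_1.\tag{2.5}$$
*If $q$ vanishes outside $\{s,\dots,t\}$, then $0\le W(a,q)\le\|q\|_1^2$,*
$$|R_{a,q}(x)|\le\begin{cases}L(q),&x<s,\\ L(q)+\sqrt{W(a,q)},&x\ge t,\end{cases}\tag{2.6}$$
*and*
$$\|R_{a,q}\|_\infty^2\le(t+1)\,\big\langle q-\Pi(a+q)+\Pi a,\;q\big\rangle.\tag{2.7}$$

**Proof.** Let $\Theta_j=\{i2^{-j}:0<i<2^j\}$, and let $\Pi_j$ be the projection onto the cone $\mathcal C_j$ generated by $\{g_\theta:\theta\in\Theta_j\}$. These cones increase. Their union is dense in $\mathcal C$, as one sees by truncating and discretizing $\mu$. Hence $\Pi_jb\to\Pi b$ for every $b\in\ell_2$. At a fixed $x$, each assertion involves finitely many coordinates of the projections, so it suffices to prove it for $\Pi_j$.

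For any $b$, we have $\Pi_jb=P_\tau b$, where $\tau$ indexes the generators with a positive coefficient in $\Pi_jb$. Thus $v\mapsto\Pi_j(a+vq)$, $v\in[0,1]$, is a continuous selection from finitely many affine maps. It is piecewise affine, with slopes of the form $P_\tau q$. It follows that
$$\Pi_j(a+q)-\Pi_ja=\sum_{\tau\subset\Theta_j}\pi_\tau P_\tau q\tag{2.8}$$
for some probability weights $\pi_\tau$. Accordingly, $R_{a,q}=\sum_\tau\pi_\tau F_{Q_\tau q}$.

Lemmas 2.1 and 2.2 give $\|F_{Q_\tau q}\|_\infty\le6\|q\|_1$, and (2.5) follows.

Next, multiply (2.2) by $q(x)q(y)$, sum over $x$ and $y$, and average over $\tau$. This gives
$$W(a,q)=\sum_\tau\pi_\tau\Big(\sum_yu_\tau(y)q(y)\Big)^2\in\big[0,\|q\|_1^2\big].$$
The sum over $y\le x$ in Lemma 2.2 vanishes when $x<s$, and runs over the whole support of $q$ when $x\ge t$. Jensen's inequality now yields (2.6).

Finally, the coefficients $c_i=\langle\beta(\cdot-i),q\rangle$ of $Qq$ vanish for $i>t$. By (2.1) and Lemma 2.1,
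$$F_{Qq}(x)^2=\Big(\sum_{i=0}^tu(x-i)c_i\Big)^2\le(t+1)\langle Qq,q\rangle .$$
Averaging over $\tau$ proves (2.7). $\square$

The next result transfers upper bounds for $\hat p_n$ to the LSE constrained to have mass one.

**Proposition 2.4** *There is a unique completely monotone pmf $\tilde p_n$ closest to $\bar p_n$ in $\ell_2$, and $\tilde p_n\le\hat p_n$ pointwise. Its distribution function $\tilde F_n$ satisfies $\|\tilde F_n-G\|_\infty\le2\|\hat F_n-G\|_\infty$ for every distribution function $G$ on $\mathbb N$.*

**Proof.** Let $\tilde p_n$ be the projection of $\bar p_n$ onto the closed convex set $\{q\in\mathcal C:\sum q\le1\}$. It is the limit of the projections onto $\{q\in\mathcal C_j:\sum q\le1\}$. The $j$th of these minimizes $\frac12\|q-\bar p_n\|_2^2+\eta\sum q$ over $\mathcal C_j$, for some multiplier $\eta\ge0$.

The sequence $1-u_\tau$ has generating function $(1-B(z))/(1-z)$. Partial fractions show that it belongs to $S_\tau$. Its inner product with $g_\theta$ is $1/(1-\theta)$ for $\theta\in\tau$, so it represents the functional $q\mapsto\sum q$ on $S_\tau$.

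Put $w=1-u_{\Theta_j}$. The minimizer above is then $\Pi_j(\bar p_n-\eta w)$, and $P_\tau w=1-u_\tau\ge0$ for $\tau\subset\Theta_j$. By (2.8), this minimizer is pointwise at most $\Pi_j\bar p_n$. In the limit, $\tilde p_n\le\hat p_n$.

The mass of $\hat p_n$ is finite by (2.5). It is at least one, as we see by letting $\theta\uparrow1$ in $\langle\hat p_n-\bar p_n,g_\theta\rangle\ge0$. If $\tilde p_n$ had mass less than one, a small step towards $\hat p_n$ would be feasible and would reduce the distance to $\bar p_n$. Hence $\tilde p_n$ is a pmf, and
$$\|\tilde F_n-\hat F_n\|_\infty=\sum\hat p_n-1\le\|\hat F_n-G\|_\infty .\qquad\square$$

For $p\in\mathcal C$, let $T_p$ be the closure of $\bigcup_{\varepsilon>0}(\mathcal C-p)/\varepsilon$, the tangent cone at $p$. These sets increase as $\varepsilon\downarrow0$, which gives the classical formula
$$\varepsilon^{-1}\big(\Pi(p+\varepsilon q)-p\big)\to\Pi_{T_p}q\quad\text{in }\ell_2,\tag{2.9}$$
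where $\Pi_{T_p}$ is the projection onto $T_p$. We use it to show that $\|q\|_1$ cannot be replaced by $\|F_q\|_\infty$ in (2.5).

**Theorem 2.5** *For every integer $m\ge1$, there are a mixture $F$ of $m$ geometric distributions and a finite sample such that*
$$\|\hat F_n-F\|_\infty>m\,\|\mathbb F_n-F\|_\infty .$$
*For the same $F$ and sample, this inequality also holds for the projection of $\bar p_n$ onto the $k$-monotone sequences, once $k$ is large enough.*

**Proof.** Let $\theta_i=\tanh(4i)$ for $1\le i\le m$, and let $p$ be a pmf that is a positive combination of the $g_{\theta_i}$. In this proof, $B$ is the Blaschke product with a double zero at each $\theta_i$, and $\beta,u$ are defined from $B$ as before. Then $B\ge0$ on $[0,1]$, $B(0)>0$, $B(1)=1$, and
$$B(\tanh(4i+2))\ge\prod_{j\ge0}\tanh^4(4j+2)>\tfrac12 .$$
The variation of $B$ on $[0,1]$ thus exceeds $m$. It is at most $\sum_{x\ge1}|\beta(x)|$, so we can choose $M$ with $\sum_{x=0}^M|\beta(x+1)|>m$.

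Define $q$ by $F_q(x)=\operatorname{sign}\beta(x+1)$ for $x\le M$ and $F_q(x)=0$ for $x>M$. Then $q$ has finite support, $\sum q=0$ and $\|F_q\|_\infty=1$.

Let $d=\Pi_{T_p}q$. The sequence $d-q$ has nonnegative inner product with every element of $T_p$, and $T_p$ contains all $g_\theta$ and all $-g_{\theta_i}$. The generating function of $d-q$ is therefore nonnegative on $[0,1)$ and vanishes at each $\theta_i$. These zeros are at least double, so it belongs to $BH^2$.

For $s\in(0,1)$, the projection $w_s$ of $g_s$ onto $BH^2$ has generating function $B(s)B(z)/(1-sz)$. Hence $\langle w_s,g_\theta\rangle\ge0$ for all $\theta$ and $\langle w_s,p\rangle=0$, which implies $\langle w_s,d\rangle\ge0$. By Abel summation,
$$\|F_d\|_\infty\ge\langle g_s,d\rangle=\langle g_s,q\rangle+\langle w_s,d-q\rangle\ge\langle g_s-w_s,q\rangle .$$
As $s\uparrow1$, the right side tends to $-\sum_xu(x)q(x)=\sum_xF_q(x)\beta(x+1)>m$.

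By (2.9), $\|F_{\Pi(p+\varepsilon q)}-F\|_\infty>m\varepsilon$ for small $\varepsilon$. For such $\varepsilon$, the sequence $p+\varepsilon q$ is a pmf whose distribution function is at distance $\varepsilon$ from $F$. Empirical pmfs approximate it arbitrarily well in $\ell_1$, and (2.5) gives the first claim.

The cones of $k$-monotone sequences decrease to $\mathcal C$. The corresponding projections of $\bar p_n$ therefore converge to $\hat p_n$, which gives the second claim. $\square$

## 3 Dvoretzky-Kiefer-Wolfowitz inequality

Inequality (2.5) does not yield a parametric rate, because $\|\bar p_n-p\|_1$ can tend to zero arbitrarily slowly. We use (2.6) instead. From now on, $C$ denotes an absolute constant whose value may change from line to line. A *sign sequence of size $\sigma$* is a random sequence $\xi(y)=\epsilon_yc(y)$, where $c$ is deterministic, $\|c\|_2=\sigma$, and the $\epsilon_y$ are independent symmetric signs.

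**Lemma 3.1** *A finitely supported sign sequence of size $\sigma$ satisfies $\mathbb E\,L(\xi)\le C\sigma$.*

**Proof.** Doob's inequality gives $\mathbb E\|F_\xi\|_\infty\le2\sigma$, so only $N(\xi)$ needs attention.

Fix $J$ and a shift $s\in\{0,\dots,2^J-1\}$. For $0\le l\le J$, partition $\mathbb Z$ into the cells $s+[i2^l,(i+1)2^l)$, and put
$$\chi_l=\sum_{\text{cells }A}\Big(\sum_{y\in A}\xi(y)\Big)^2 .$$
Reversing the signs on the left half of every cell of level $l+1$ preserves $\chi_0,\dots,\chi_l$ and changes the sign of $\chi_{l+1}-\chi_l$. Hence $(\chi_l)$ is a martingale. We have $\chi_0=\sigma^2$ and $\mathbb E(\chi_J-\chi_0)^2\le2\sigma^4$, so Doob's inequality gives $\mathbb E\max_l\chi_l\le4\sigma^2$.

The average of $\chi_l$ over $s$ is $2^{-l}\|\xi_{2^l}\|_2^2$. Letting $J\to\infty$, we get
$$\mathbb E\sup_l2^{-l}\|\xi_{2^l}\|_2^2\le4\sigma^2 .$$
Finally, $h\mapsto\|\xi_h\|_2$ is subadditive. Writing $h$ in binary gives $N(\xi)\le4\sup_l2^{-l/2}\|\xi_{2^l}\|_2$. $\square$

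The following is a Kolmogorov maximal inequality for the nonlinear map $\Pi$. It is essential in the proof that the point $a$ is arbitrary.

**Proposition 3.2** *Let $a\in\ell_2$, and let $\xi(0),\xi(1),\dots$ be independent centred random variables with $\sigma^2=\sum_y\mathbb E\,\xi(y)^2<\infty$. Then*
$$\mathbb E\,\big\|F_{\Pi(a+\xi)}-F_{\Pi a}\big\|_\infty\le C\sigma .$$

**Proof.** In the first two steps, $\xi$ is a sign sequence of size $\sigma$ supported in $\{0,\dots,t\}$.

*Step 1: points to the right of the noise.* Let $\xi^y$ be $\xi$ with its coordinate $y$ set to zero. By (2.4),
$$R_{a,\xi}=R_{a,\xi^y}+R_{a+\xi^y,\;\xi(y)\delta_y}.$$
The first term is independent of the centred variable $\xi(y)$. The bound on $W$ in Proposition 2.3 therefore gives
$$\mathbb E\,W(a,\xi)=\sum_y\mathbb E\,W\big(a+\xi^y,\xi(y)\delta_y\big)\le\sum_y\mathbb E\,\xi(y)^2=\sigma^2 .$$

Put $Y=\sup_{x\ge t}|D_{a,\xi}(x)|$. By (2.6) and Lemma 3.1, $\mathbb EY\le C\sigma$. By (2.5), reversing $\epsilon_y$ changes $Y$ by at most $14|c(y)|$. The bounded differences inequality (McDiarmid, 1989) gives $\mathbb P(Y>\mathbb EY+v)\le\exp(-v^2/(98\sigma^2))$, and hence
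$$\mathbb E\,Y^4\le C\sigma^4 .\tag{3.1}$$

*Step 2: all points.* For a given $x$, write $\xi'=\xi\mathbf 1_{[0,x]}$ and $\xi''=\xi-\xi'$. Then
$$D_{a,\xi}(x)=D_{a,\xi'}(x)+D_{a+\xi',\xi''}(x).\tag{3.2}$$

Since $F_{\xi''}(x)=0$, the last term is at most $L(\xi'')$ in absolute value, by (2.6). The window sum $\xi''_h(y)$ equals $0$ or $\xi_h(y)$, except at $h-1$ points where it is bounded by $2\|F_\xi\|_\infty$. Hence $N(\xi'')\le N(\xi)+2\|F_\xi\|_\infty$. Also $\|F_{\xi''}\|_\infty\le2\|F_\xi\|_\infty$. Thus $L(\xi'')\le5L(\xi)$ for every $x$, and Lemma 3.1 controls this term.

For the first term of (3.2), call $\{0,\dots,t\}$ the interval of generation $0$. Given an interval $I$ of generation $l$, choose $z\in I$ such that the parts $I_-$ and $I_+$ strictly to its left and right each carry at most half of $\sum_Ic(y)^2$. The nonempty parts belong to generation $l+1$, and we call $I_-\cup\{z\}$ a *block* of generation $l$. The procedure terminates.

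There are at most $2^l$ blocks $A$ of generation $l$, and each satisfies $\sum_Ac(y)^2\le2^{-l}\sigma^2$. Every set $\{0,\dots,x\wedge t\}$ is a disjoint union of consecutive blocks, with at most one from each generation.

For a block $A$, put
$$a_A=a+\xi\mathbf 1_{[0,\min A-1]},\qquad Y_A=\sup_{x\ge\max A}|D_{a_A,\,\xi\mathbf 1_A}(x)| .$$
The point $a_A$ is independent of $\xi\mathbf 1_A$, so (3.1) applies conditionally on $a_A$. It gives $\mathbb EY_A^4\le C4^{-l}\sigma^4$ in generation $l$. By (2.4),
$$\mathbb E\sup_x|D_{a,\,\xi\mathbf 1_{[0,x]}}(x)|\le\sum_l\mathbb E\max_{A\text{ of generation }l}Y_A\le\sum_l\big(C\,2^{-l}\sigma^4\big)^{1/4}\le C\sigma .$$

This proves the proposition for finitely supported sign sequences. Truncation, continuity of $\Pi$ and Fatou's lemma extend it to all sign sequences.

*Step 3: general noise.* Take independent copies of $\xi$, the first being $\xi$ itself. Let $\zeta^j$ be the average of the first $2^j$ copies and $\tilde\zeta^j$ the average of the next $2^j$. Then
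$$\zeta^j=\zeta^{j+1}+\eta^j,\qquad\eta^j=\tfrac12(\zeta^j-\tilde\zeta^j),\qquad\mathbb E\|\eta^j\|_2^2=2^{-j-1}\sigma^2 .$$
Condition on the unordered pairs $\{\zeta^j(y),\tilde\zeta^j(y)\}$, $y\in\mathbb N$. Then $\zeta^{j+1}$ is fixed and $\eta^j$ is a sign sequence. Step 2 gives
$$\mathbb E\|D_{a+\zeta^{j+1},\,\eta^j}\|_\infty\le C2^{-j/2}\sigma .$$
Almost surely $\zeta^j\to0$ in $\ell_2$, so $D_{a,\xi}=\sum_{j\ge0}D_{a+\zeta^{j+1},\eta^j}$ pointwise. Summing the bounds completes the proof. $\square$

We now consider an i.i.d. sample from a pmf $p$ with distribution function $F$.

**Lemma 3.3** *Let $t\ge-1$ be an integer, $e'=(\bar p_n-p)\mathbf 1_{[0,t]}$ and $e''=(\bar p_n-p)\mathbf 1_{(t,\infty)}$. Then*
$$\mathbb E\|D_{p+e',e''}\|_\infty+\mathbb E\|F_{e''}\|_\infty\le C\sqrt{\frac{1-F(t)}n}.$$

**Proof.** We may assume $\alpha=1-F(t)>0$. Generate first the counts on $\{0,\dots,t\}$, and let $M$ be the number of remaining observations. Take these to be the first $M$ terms of an independent i.i.d. sequence $Z_1,Z_2,\dots$ drawn from $p$ conditioned on $(t,\infty)$.

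Let $\nu$ be an independent Poisson variable with mean $n\alpha$, and put
$$\xi=\frac1n\sum_{i\le\nu}\delta_{Z_i}-p\mathbf 1_{(t,\infty)} .$$
This sequence is independent of $e'$. Its coordinates are independent and centred, with total variance $\alpha/n$. Proposition 3.2 and Doob's inequality give the claim with $\xi$ in place of $e''$. Finally,
$$\mathbb E\|\xi-e''\|_1=\frac{\mathbb E|M-\nu|}n\le\sqrt{2\alpha/n},$$
and we conclude by (2.5). $\square$

We can now state the main result.

**Theorem 3.4** *There is an absolute constant $C$ with the following property. Let $p$ be any pmf on $\mathbb N$, let $F^*=F_{\Pi p}$, and let $\hat F_n$ be computed from $n\ge1$ independent observations from $p$. Then $\mathbb E\|\hat F_n-F^*\|_\infty\le C/\sqrt n$ and*
$$\mathbb P\big(\sqrt n\,\|\hat F_n-F^*\|_\infty>C+t\big)\le e^{-t^2/98},\qquad t\ge0.\tag{3.3}$$
*If $p$ is completely monotone, then $F^*=F$, and both bounds also hold for $\frac12\|\tilde F_n-F\|_\infty$.*

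**Proof.** The bound on the expectation is Lemma 3.3 with $t=-1$. Changing one observation changes $\bar p_n$ by at most $2/n$ in $\ell_1$. By (2.5), it changes $\|\hat F_n-F^*\|_\infty$ by at most $14/n$. The bounded differences inequality gives (3.3). The last claim follows from Proposition 2.4. $\square$

Since the constants do not depend on $p$, the bound survives when the lattice is refined.

**Corollary 3.5** *Let $X_1,\dots,X_n$ be independent with any completely monotone density on $(0,\infty)$, and let $F$ be their distribution function. The criterion*
$$\Phi(g)=\frac12\int_0^\infty g^2-\frac1n\sum_{i=1}^ng(X_i)$$
*has a unique minimizer $\hat f_n$ among square integrable completely monotone functions. Inequality (3.3) holds with $\hat F_n(x)=\int_0^x\hat f_n$, with $F^*=F$, and with the same constant $C$.*

**Proof.** For $h=2^{-j}$, the variables $\lfloor X_i/h\rfloor$ have a completely monotone pmf. Let $\hat p^h=\int g_\theta\,d\mu_h(\theta)$ be their LSE, and put $f_h(x)=\hat p^h(\lfloor x/h\rfloor)/h$. Then $f_h$ minimizes $\Phi$ among the step functions of mesh $h$ whose sequence of heights lies in $\mathcal C$. These include the cell averages of any completely monotone $g\in L_2$. Hence
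$$\limsup_{h\to0}\Phi(f_h)\le\Phi(g).\tag{3.4}$$

By monotonicity, $f_h(x)\le\|f_h\|_2/\sqrt x$. Together with $\Phi(f_h)\le0$, this bounds $\|f_h\|_2$ uniformly in $h$. The functions $\check f_h(x)=h^{-1}\int\theta^{x/h}d\mu_h(\theta)$ are completely monotone and satisfy $\check f_h\le f_h$, as well as $f_h(x)\le\check f_h(x-h)$ for $x>h$.

A locally bounded family of completely monotone functions is relatively compact for locally uniform convergence on $(0,\infty)$, and its limits are completely monotone. By Fatou's lemma and (3.4), every limit point of $(f_h)$ therefore minimizes $\Phi$. The minimizer is unique by strict convexity, so $f_h\to\hat f_n$ locally uniformly.

The $L_2$ bound then gives $\int_0^xf_h\to\hat F_n(x)$ for all $x$. Considering dyadic $x$, we see that $\|\hat F_n-F\|_\infty$ is at most the lower limit of the supremum errors in the discretized problems. Theorem 3.4 and Fatou's lemma complete the proof. $\square$

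## 4 Kiefer-Wolfowitz theorem

**Theorem 4.1** *Let the observations be i.i.d. from a completely monotone pmf $p=\int g_\theta\,d\mu(\theta)$ other than $\delta_0$, and let $\Sigma$ be the support of $\mu$ in $[0,1)$. Then $\sqrt n\,\|\hat F_n-\mathbb F_n\|_\infty\to0$ in probability if and only if*
$$\sum_{\theta\in\Sigma}(1-\theta)=\infty .\tag{4.1}$$
*In that case, $\sqrt n(\hat F_n-F)$ and $\sqrt n(\tilde F_n-F)$ converge weakly in $\ell_\infty(\mathbb N)$ to $\mathbb U\circ F$, where $\mathbb U$ is a standard Brownian bridge.*

**Proof.** We use Blaschke's theorem: a nonzero function in $H^2$ vanishing on $\Sigma$ exists if and only if the sum in (4.1) is finite (Duren, 1970, Chapter 2).

Assume (4.1). Suppose that $\langle v,w\rangle\ge0$ for all $w\in T_p$. The generating function of $v$ is then nonnegative on $[0,1)$, and its $\mu$-integral is $\langle v,p\rangle=0$. It therefore vanishes on $\Sigma$, so $v=0$. It follows that $T_p=\ell_2$.

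By (2.9), $\operatorname{dist}(p+\varepsilon q,\mathcal C)/\varepsilon\to0$ for every $q$. The convergence is uniform on compact sets, because these functions of $q$ are $1$-Lipschitz.

Fix $t\ge0$ and take $e',e''$ as in Lemma 3.3. The sequence $\sqrt n\,e'$ is tight in a finite-dimensional space, so $\sqrt n\operatorname{dist}(p+e',\mathcal C)\to0$ in probability. By (2.7),
$$n\|R_{p,e'}\|_\infty^2\le(t+1)\,n\operatorname{dist}(p+e',\mathcal C)\,\|e'\|_2\to0\quad\text{in probability}.$$
On the other hand,
$$\mathbb F_n-\hat F_n=R_{p,e'}+F_{e''}-D_{p+e',e''} .$$
By Lemma 3.3, the last two terms, multiplied by $\sqrt n$, have expected supremum norm at most $C\sqrt{1-F(t)}$. Letting $n\to\infty$ and then $t\to\infty$ proves the equivalence. The weak limits follow from Donsker's theorem and from Proposition 2.4 with $G=\mathbb F_n$.

Conversely, suppose the sum in (4.1) is finite. Let $\beta$ be the coefficient sequence of the Blaschke product with a double zero at each point of $\Sigma$, normalized to be nonnegative on $[0,1)$. Then $\langle\beta,\hat p_n\rangle\ge0=\langle\beta,p\rangle$, so
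$$\sqrt n\,\langle\beta,\hat p_n-\bar p_n\rangle\ge-\sqrt n\,\langle\beta,\bar p_n-p\rangle .\tag{4.2}$$
The right side converges in distribution to a centred normal variable with variance $\sum_x\beta(x)^2p(x)$. This variance is positive, since $p\ne\delta_0$ implies that $p>0$ everywhere.

For every $t$, we have
$$|\langle\beta,\hat p_n-\bar p_n\rangle|\le2\sqrt{t+1}\,\|\hat F_n-\mathbb F_n\|_\infty+\|\beta\mathbf 1_{(t,\infty)}\|_2\,\|\hat p_n-\bar p_n\|_2 .$$
Moreover $\|\hat p_n-\bar p_n\|_2\le\|p-\bar p_n\|_2=O_p(n^{-1/2})$. If $\sqrt n\|\hat F_n-\mathbb F_n\|_\infty$ tended to zero in probability, the left side of (4.2) would do so too. This is a contradiction. $\square$

Condition (4.1) holds whenever $\Sigma$ has an accumulation point in $[0,1)$, and it fails for finite mixtures. It does not involve the mixing weights. For example, it holds for $\Sigma=\{1-1/j:j\ge1\}$ and fails for $\Sigma=\{1-1/j^2:j\ge1\}$.
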